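\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tp}{^\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Minimax Rate and a Statistical Query Barrier for Structural Accelerated Failure Time Models with Bounded Log-Times and Very Many Low-Order Instrument Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
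We ask how many interactions among independent, possibly invalid instruments can be used to estimate a causal effect on a right-censored failure time. The theory of Bu et al.\ (2026) allows $m=o(n^{1/3})$ interactions, and in unrestricted instrumental variable models consistency is impossible once $m$ reaches $\mu_n^4$, where $\mu_n^2$ is the concentration parameter. We assume that the $p$ instruments and the log failure time are bounded, that the exposure model has interactions of order at most a fixed $q$, and that the censoring law is known or can be adjusted for with negligible bias. No sparsity is assumed. Then asymptotically normal inference on a fixed nonzero effect, with fixed total interaction strength, is possible whenever $\log m=o(n)$. For known censoring, large $p$, $m\ge\mu_n^4$ and strength $r=\mu_n/\sqrt n$ below a constant, we prove that the minimax error has the exact order
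\[
\min\Big[1,\ r^{-1}\big\{(\log p/\mu_n^4)^{1/(2q+2)}+(\log p/\mu_n^2)^{1/2}\big\}\Big].
\]
Thus $\log m=o(n)$ cannot be relaxed, and pairwise interactions of fixed strength give a cube-root rate, up to a logarithm, when $p\ge n$ grows polynomially. In that setting a fast estimator attains the fourth-root rate, and for $m\ge\mu_n^5$ no algorithm with polynomially many statistical queries improves on it by more than a logarithmic factor. Examples show that neither the bound on the order nor the lower bound on the log failure time can be removed.
\end{abstract}

\section{Introduction}

Biobanks link genome-wide data to the times at which diseases occur, and Mendelian randomization uses the genetic variants as instruments for an exposure of interest. Many variants are invalid instruments because they affect the outcome directly. Zhang et al.\ (2025) observed that centered products of independent variants remain valid when the direct effects are additive. Bu et al.\ (2026) carried this idea to structural accelerated failure time (AFT) models with right censoring, and proved that a generalized empirical likelihood estimator is asymptotically normal.

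A main difficulty is the number of products. With $p$ variants there are $m\asymp p^q$ interactions of orders $2$ to $q$. The theory of Bu et al.\ needs $m^3/n\to0$ and $m=O(\mu_n^2)$, where $\mu_n^2$ is the concentration parameter. If all pairs are used, this means $p=o(n^{1/6})$. They reduce the dimension by a penalized regression that their theorems do not analyze. They close by asking for ways to select or weight a rapidly growing number of interactions with finite sample guarantees.

Three lines of work bear on this question. The first concerns many weak moments (Newey and Windmeijer, 2009; Wang et al., 2025). In linear models, consistency is attainable when $\mu_n^2/\sqrt m\to\infty$ (Chao and Swanson, 2005), and Mikusheva and Sun (2022) proved this condition necessary in the Gaussian model with an unrestricted first stage. A second line admits very many instruments by assuming that the first stage is approximately sparse (Belloni et al., 2012). A third line comes from harmonic analysis. A bounded polynomial of low degree cannot spread its coefficients arbitrarily thinly (Littlewood, 1930; Bohnenblust and Hille, 1931; Dinur et al., 2007). Eskenazis and Ivanisvili (2022) used this to learn such polynomials on the Boolean cube from a number of examples logarithmic in $p$, and Eskenazis et al.\ (2023) gave lower bounds for that problem.

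The third line applies naturally to survival data. Inverse probability of censoring weights require failures to occur before the end of follow-up, and recorded failure times are usually bounded away from zero. The structural model then transfers a bound on the outcome to the interactions in the exposure, but only after multiplying them by the unknown causal effect. Moreover, estimating that effect does not require learning the exposure model. The learning results therefore do not determine the attainable accuracy.

This paper determines it. Throughout, the instruments are bounded and independent, the exposure model has fixed order $q$, the log failure time is bounded, and a censoring adjustment with small bias is available. Our contributions are threefold.
\begin{enumerate}
\item We construct two estimators with finite sample error bounds that depend on $p$ only through $\log p$. For a fixed nonzero effect and fixed interaction strength, the associated ratio estimators are asymptotically normal when $\log m=o(n)$.
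\item For known censoring, large $p$, $p^q\ge\mu_n^4$ and strength below a constant, we prove a minimax lower bound that matches the first estimator up to a constant factor. For pairwise interactions and $p\ge n$ polynomial in $n$, uniformly consistent estimation is possible exactly when $\mu_n^2\gg n^{3/5}(\log n)^{1/5}$.
\item The second estimator runs in polynomial time, and its guarantee in that setting needs $\mu_n^2\gg n^{2/3}(\log n)^{1/3}$. For $p^q\ge\mu_n^5$ we prove that polynomially many statistical queries cannot improve its rate beyond a logarithmic factor. We also show that consistency can fail if the order is unbounded or the log failure time is bounded only from above.
\end{enumerate}
The second estimator adapts the thresholding rule of Eskenazis and Ivanisvili (2022). The main new results are the faster rate of the first estimator and the two lower bounds. The gap between the estimators resembles the one in submatrix detection (Butucea and Ingster, 2013; Ma and Wu, 2015), although here the size of the hidden block is dictated by the causal effect and is not an assumption.

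Section~\ref{sec:model} gives the model and Section~\ref{sec:moment} the moment functions. Section~\ref{sec:est} describes the estimators, Section~\ref{sec:upper} their properties and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Structural AFT model with a bounded time window}\label{sec:model}

Let $T$ be the log failure time, $D$ the exposure and $\Z=(Z_1,\dots,Z_p)\tp$ the candidate instruments, with mean $\zeta$. Write $[p]=\{1,\dots,p\}$ and $\chi_\Xi(z)=\prod_{j\in\Xi}z_j$ for $\Xi\subset[p]$. Fix an integer $q\ge2$. We use the model of Bu et al.\ (2026), allowing intercepts and restricting the exposure equation to order $q$:
\begin{align}
T&=\beta_0D+\phi_0+\sum_{j=1}^p\phi_jZ_j+\varepsilon,&\E(\varepsilon\mid\Z)&=0,\label{eq:T}\\
D&=\sum_{|\Xi|\le q}\varphi_\Xi\chi_\Xi(\Z)+\nu,&\E(\nu\mid\Z)&=0.\label{eq:D}
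\end{align}
The errors may be correlated and heteroskedastic, and every $\phi_j$ may be nonzero. We choose units in which $\E D^8\le1$ and $|\beta_0|\le1$.

Let $\Int(z)=\{\chi_\Xi(z):2\le|\Xi|\le q\}$, a vector of length $m\le p^q$, and put
\[
a=\E\{\Int(\Z-\zeta)D\}.
\]
With log censoring time $C$, we observe $n$ independent copies of $O=(Y,\delta,D,\Z)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. We take $n\ge6$ and $p\ge\max(3,q)$. The constants $v,\tau,c_G>0$ below are fixed, while $p$ and $r\in(0,1]$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_l$ for the $L_l$ norm.

\begin{assumption}[Instruments]\label{as:iv}
(i) The $Z_j$ are independent, take values in $[-1,1]$ and have variance at least $v$. (ii) $\|a\|\ge r$.
\end{assumption}

\begin{assumption}[Bounded window]\label{as:window}
$-\tau\le T\le\tau$.
\end{assumption}

\begin{assumption}[Censoring]\label{as:cens}
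$T\perp C\mid\Z,D$, and $G(u\mid\Z,D)=P(C\ge u\mid\Z,D)$ satisfies $G(\tau\mid\Z,D)\ge c_G$.
\end{assumption}

Assumption~\ref{as:iv} is a quantitative form of the identification assumption of Bu et al. We set $\mu_n^2=nr^2$. When $\|a\|\asymp r$, this has the order of their concentration parameter under their eigenvalue condition. The bound $T\le\tau$ is what turns positivity at $\tau$ into bounded censoring weights, which their proofs use. The bound $T\ge-\tau$ is an additional assumption, and holds if events cannot be recorded before the first day of follow-up. The restriction to order $q$ in \eqref{eq:D} is also additional.

\section{Spread of interactions and moment function construction}\label{sec:moment}

\subsection{A bounded window limits the spread}

For $S\subset[p]$, let $a_S$ be the vector $a$ with all entries indexed by $\Xi\not\subset S$ set to zero. The following is a version of the classical mixed-norm inequality for bounded polynomials.

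\begin{lemma}\label{lem:spread}
Suppose that \eqref{eq:T}, \eqref{eq:D} and Assumptions~\ref{as:iv}(i) and \ref{as:window} hold, and let $\Lambda=q\tau(12/v)^q$. For every integer $k\ge1$ there is a set $S$ of size $\min(k,p)$ with
\[
\beta_0^2\|a-a_S\|^2\le\Lambda^2/k.
\]
\end{lemma}

Hence about $(\beta_0r)^{-2}$ instruments carry strength of order $r$, whatever the value of $p$. Either $\beta_0$ is small, so that zero is a good estimate, or the interactions are concentrated enough to be found. The minimax rate is the effect size at which one case gives way to the other.

\subsection{Moment function under right censoring}

The censoring adjustment enters only through a scalar pseudo-outcome.

\begin{condition}[Pseudo-outcome]\label{cond:pseudo}
We have a function $\tilde T$ of $O$ and a known constant $M$ such that $\|\tilde T\|_4\le M$ and $\Delta_n:=\|\E(\tilde T-T\mid\Z)\|_2\le Mn^{-1/2}$.
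\end{condition}

If $G$ is known, $\tilde T=\delta Y/G(Y\mid\Z,D)$ satisfies Condition~\ref{cond:pseudo} with $\Delta_n=0$ and $M=\tau/c_G$. One may also apply the augmented transformation of Bu et al.\ to $T$, with nuisance functions fitted on separate data. Condition~\ref{cond:pseudo} is then an assumption on that fit, and our results hold conditionally on it.

To avoid estimating $\zeta$, we pair each subject with the instruments $\Z'$ of another subject. Put $\W=\Z-\Z'$ and $H_u=u\tp\Int(\W)$.

\begin{lemma}\label{lem:moment}
Under \eqref{eq:T}, Assumption~\ref{as:iv}(i) and Condition~\ref{cond:pseudo}, every unit vector $u$ satisfies
\[
\E(H_uD)=u\tp a,\qquad|\E\{H_u(\tilde T-\beta_0D)\}|\le\Delta_n,\qquad\E H_u^2\ge v^q,
\]
and $\|H_u\|_l\le\{4(l-1)\}^{q/2}$ for $l\ge2$. In particular, $\E(H_u^2D^2)\le12^q$.
\end{lemma}

Thus every $H_u$ is a valid instrument, and it suffices to find $u$ with $u\tp a\gg n^{-1/2}$. This is much weaker than finding $u$ close to $a/\|a\|$.

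\section{Estimation procedure}\label{sec:est}

We form three independent folds, each with $n_0=\lfloor n/6\rfloor$ pairs of subjects. The first two folds choose a unit vector $\hat u$ and the third estimates $\beta_0$, as in split-sample instrumental variable estimation (Angrist and Krueger, 1995). For $B\le n_0$, the \emph{$B$-block median} of a variable on a fold is a median of its averages over $B$ disjoint blocks of size $\lfloor n_0/B\rfloor$ (see Lugosi and Mendelson, 2019). Let $L=\log p$ and $\lambda(B)=(8\cdot12^qB/n_0)^{1/2}$.

\emph{Subset search.} Let $\hat a$ be the average of $\Int(\W)D$ on the first fold. For each $S\subset[p]$ with $|S|\ge2$ and $B_S:=\lceil16|S|L\rceil\le n_0$, set $u_S=\hat a_S/\|\hat a_S\|$. Let $\hat\gamma_S$ be the $B_S$-block median of $H_{u_S}D$ on the second fold. Take $\hat u=u_S$ for a set $S$ that maximizes $\hat\gamma_S-\lambda(B_S)$.

\emph{Thresholding.} Let $B=\lceil8(q+1)L\rceil$. Estimate each $a_\Xi$ by the $B$-block median of $\chi_\Xi(\W)D$ on the first fold. Set to zero the estimates of absolute value at most $2\lambda(B)$, and normalize the result to obtain $\hat u$.

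A fixed unit vector is used whenever one of these steps is undefined. Algorithm~\ref{alg} completes the procedure for a chosen $\alpha\in(0,1)$, using a set of the type of Anderson and Rubin (1949).

\begin{algorithm}[H]
\caption{Estimation procedure}\label{alg}
\begin{algorithmic}[1]
\State Compute $\hat u$ by subset search or by thresholding.
\State On the third fold, compute the averages $\bar D$ of $H_{\hat u}D$ and $\bar T$ of $H_{\hat u}\tilde T$.
\State With $h=2(M+1)(12^q/\alpha)^{1/2}$, form $\mathcal A=\{\beta\in[-1,1]:|\bar T-\beta\bar D|\le hn_0^{-1/2}\}$.
\State Let $\hat\beta$ be the point of $\mathcal A$ closest to zero, or zero if $\mathcal A$ is empty.
\State Let $\tilde\beta=\bar T/\bar D$, and let $\hat s^2$ be the third-fold average of $H_{\hat u}^2(\tilde T-\tilde\beta D)^2$.
\end{algorithmic}
\end{algorithm}

Neither version needs to know $r$. Thresholding takes $O(nm)$ arithmetic operations. Subset search is exhaustive and serves to locate the statistical limit.

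\section{Finite sample and asymptotic properties}\label{sec:upper}

Define
\begin{equation}\label{eq:rates}
\kappa_n=\min\Big\{\Big(\frac{\mu_n^4}{L}\Big)^{1/(q+1)},\ \frac{\mu_n^2}{L}\Big\},\qquad
\rho_n=\frac{1}{r\sqrt{\kappa_n}},\qquad
\rho_n^\dagger=\frac1r\Big(\frac{L}{\mu_n^2}\Big)^{1/(2q)}.
\end{equation}
Up to a constant, subset search finds interactions of total strength $r$ whenever they involve at most $\kappa_n$ instruments.

\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose that \eqref{eq:T}, \eqref{eq:D}, Assumptions~\ref{as:iv}--\ref{as:cens} and Condition~\ref{cond:pseudo} hold. There is $K=K(q,v,\tau,M,\alpha)$ such that each of the following holds with probability at least $1-4\alpha-1/p$.
\begin{enumerate}
\item[(i)] With subset search, $|\hat\beta-\beta_0|\le K\rho_n$. If $|\beta_0|\ge K\rho_n$, then also
\[
|\hat\beta-\beta_0|\le K\{\mu_n^{-1}+(|\beta_0|r)^{-q}\mu_n^{-2}\}.
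\]
\item[(ii)] With thresholding, $|\hat\beta-\beta_0|\le K\rho_n^\dagger$. If $|\beta_0|\ge K\rho_n^\dagger$, then also $|\hat\beta-\beta_0|\le K\mu_n^{-1}$.
\end{enumerate}
\end{theorem}

The display in (i) is the familiar many weak moment rate $\mu_n^{-1}+\sqrt m\,\mu_n^{-2}$, with $m$ replaced by $(|\beta_0|r)^{-2q}$.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
In the setting of Theorem~\ref{thm:upper}, let $n,p\to\infty$ and $\sqrt n\Delta_n\to0$, and suppose that $\var(\tilde T-\beta_0D\mid\Z)$ is bounded below by a positive constant. Suppose that $|\beta_0|/\rho_n\to\infty$ for subset search, or that $|\beta_0|/\rho_n^\dagger\to\infty$ for thresholding. Then
\[
\sqrt{n_0}\,\bar D(\tilde\beta-\beta_0)/\hat s\xrightarrow{d}N(0,1).
\]
\end{theorem}

For fixed $r$ and fixed $\beta_0\ne0$, both requirements reduce to $\log m=o(n)$, and the rate of convergence is $\sqrt n$. Theorem~\ref{thm:normal} also covers laws for which no subset of the interactions, even one chosen by an oracle, meets the conditions of Bu et al.; see Remark~\ref{rem:oracle} in the Supplementary Material.

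\section{Lower bounds}\label{sec:lower}

Fix a known censoring mechanism satisfying Assumption~\ref{as:cens}, possibly with no censoring at all. Let $\mathcal P$ be the set of laws that satisfy \eqref{eq:T}, \eqref{eq:D}, $\E D^8\le1$, $|\beta_0|\le1$ and Assumptions~\ref{as:iv} and \ref{as:window}.

\subsection{The minimax rate}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There are positive constants $r_0,c,p_0$, depending only on $(q,\tau)$, with the following property. Let $r\le r_0$, $p\ge p_0$, $p^q\ge\mu_n^4$ and $0<b\le c\min(1,\rho_n)$. For every estimator $\check\beta$ there is $P\in\mathcal P$ with $\beta_0\in[b,2b]$ and
\[
P(|\check\beta-\beta_0|>cb)\ge1/2.
\]
\end{theorem}

The laws in the proof have $\Z$ uniform on $\{-1,1\}^p$ and all $\phi_j=0$. Knowing the allele frequencies and the direct effects therefore does not help. Define the minimax error
\[
R_n=\inf\Big\{x:\inf_{\check\beta}\sup_{P\in\mathcal P}P(|\check\beta-\beta_0|>x)\le1/4\Big\}.
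\]

\begin{corollary}\label{cor}
(i) If $r\le r_0$, $p\ge\max(p_0,8)$ and $p^q\ge\mu_n^4$, then $R_n\asymp\min(1,\rho_n)$, with constants depending only on $(q,v,\tau,c_G)$. In this range $R_n\to0$ if and only if
\[
\mu_n^2\gg n^{(q+1)/(q+3)}(\log p)^{1/(q+3)}+(n\log p)^{1/2}.
\]
(ii) If $r\le r_0$ is fixed and $p\to\infty$, then $R_n\to0$ if and only if $\log m=o(n)$.
\end{corollary}

Up to constants, the range $p^q\ge\mu_n^4$ is the one in which the unrestricted Gaussian model admits no consistent estimator. For $q=2$, fixed $r\le r_0$ and $p\ge n$, Corollary~\ref{cor} gives
\[
R_n\asymp\begin{cases}n^{-1/3}(\log p)^{1/6},&\log p\le\sqrt n,\\(\log p/n)^{1/2},&\sqrt n\le\log p\le n.\end{cases}
\]

\subsection{A statistical query barrier}

In the same setting, thresholding guarantees only $(\log p/n)^{1/4}$. We show that this loss is shared by a large class of algorithms (Kearns, 1998; Feldman et al., 2017). A \emph{statistical query algorithm} adaptively submits functions $g$ of $(O,\Z')$, and may use randomization and unlimited computation. For each $g$ it receives a number within $\{\var_P(g)/n\}^{1/2}$ of $\E_Pg$. Any such answer is called admissible, and every answer is admissible if the variance is infinite. This models procedures that use averages only to the accuracy of their standard errors. The thresholding estimator $\hat\beta$, for example, is a function of $m+2$ estimated means.

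\begin{theorem}[Statistical query lower bound]\label{thm:sq}
For each integer $\xi\ge1$ there are positive constants $c,p_1$, depending only on $(q,\tau,\xi)$, with the following property. Let $r\le r_0$, $\mu_n\ge2$, $p\ge p_1$ and $p^q\ge\mu_n^5$. For every algorithm making at most $p^\xi$ queries, there are $P\in\mathcal P$ and admissible answers for which its output $\check\beta$ satisfies
\[
|\check\beta-\beta_0|\ge c\min\{1,\ r^{-1}(\mu_n^2\log\mu_n)^{-1/(2q)}\}
\]
with probability at least $1/3$.
\end{theorem}

This bound is within a factor of order $(\log p\log\mu_n)^{1/(2q)}$ of $\min(1,\rho_n^\dagger)$. Table~\ref{tab} compares the two limits.

\begin{table}[H]
\centering
\caption{Limits when $r\le r_0$ and $p\ge n^{5/(2q)}$ is polynomial in $n$, ignoring logarithms.}\label{tab}
\begin{tabular}{lcc}
\hline
&Error for fixed $r$&Threshold on $\mu_n^2$ for consistency\\\hline
All estimators&$n^{-1/(q+1)}$&$n^{(q+1)/(q+3)}$\\
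Polynomially many queries&$n^{-1/(2q)}$&$n^{q/(q+1)}$\\\hline
\end{tabular}
\end{table}

\subsection{The two additional assumptions are needed}

\begin{theorem}\label{thm:needed}
Let $q=2$, $p=n$ and $r=(\log n)^{-2}$, so that $\rho_n\to0$ and $\rho_n^\dagger\to0$. Enlarge $\mathcal P$ either (i) by allowing interactions of all orders in \eqref{eq:D}, with $a$ still defined by the pairs, or (ii) by replacing Assumption~\ref{as:window} with $T\le\tau$. In each case, for every test of $\beta_0=0$ against $\beta_0=1$, the sum of the two maximal error probabilities is at least $1-o(1)$.
\end{theorem}

\section{Discussion}\label{sec:disc}

With a bounded time window and an exposure model of fixed order, the number of candidate interactions can grow almost exponentially in the sample size. Beyond the classical limit $m\asymp\mu_n^4$, the hardest effects to estimate are the small ones, because they allow the interactions to be spread widely. For these effects, pooling individually invisible interactions is polynomially more accurate than any method based on polynomially many statistical queries, in the range of Table~\ref{tab}.

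The results have limits. Lemma~\ref{lem:spread} uses the model at all combinations of genotypes, including very rare ones, and Theorem~\ref{thm:needed} shows that this matters. The constants grow exponentially in $q$, and we make no claim about performance at current sample sizes. Condition~\ref{cond:pseudo} must be justified separately when censoring depends on many variants in an unknown way. Finally, we have not determined the minimax rate for $p^q<\mu_n^4$, and Theorem~\ref{thm:sq} does not cover all polynomial-time algorithms.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20.
\item Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13.
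\item Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} 80.
\item Bohnenblust, H. F. and Hille, E. (1931). On the absolute convergence of Dirichlet series. \emph{Ann. of Math.} 32.
\item Bu, Q., Su, W., Zhang, X., Zhao, X. and Liu, Z. (2026). Identification and inference for structural accelerated failure time models via instrument interactions. arXiv:2605.28341.
\item Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19.
\item Chao, J. and Swanson, N. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73.
\item Dinur, I., Friedgut, E., Kindler, G. and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. \emph{Israel J. Math.} 160.
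\item Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. \emph{Proc. 54th STOC}.
\item Eskenazis, A., Ivanisvili, P. and Streck, L. (2023). Low-degree learning and the metric entropy of polynomials. \emph{Discrete Analysis}; arXiv:2203.09659.
\item Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.
\item Filmus, Y., Hatami, H., Keller, N. and Lifshitz, N. (2016). On the sum of the $L_1$ influences of bounded functions. \emph{Israel J. Math.} 214.
\item Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
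\item Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of variables. \emph{Quart. J. Math.} 1.
\item Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19.
\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.
\item Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89.
\item Newey, W. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters: general theory and applications to causal inference. arXiv:2505.07295.
\item Zhang, D., Yao, M., Liu, Z. and Sun, B. (2025). Constructive instrumental variable identification and inference with many weak interaction moments. arXiv:2504.13565.
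\end{list}}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

We write $\mu=\mu_n$ and $\kappa=\kappa_n$, and use three standard facts.
\begin{enumerate}
\item[(F1)] \emph{Hypercontractivity} (O'Donnell, 2014, Chapter 9). If $g$ has degree at most $q$ on the uniform cube $\{-1,1\}^p$, then $\|g\|_l\le(l-1)^{q/2}\|g\|_2$ for $l\ge2$. By H\"older's inequality, this gives $\|g\|_2\le3^q\|g\|_1$.
\item[(F2)] \emph{Bernstein's inequality.} A univariate polynomial $g$ of degree at most $q$ satisfies $|g'(0)|\le q\max_{[-1,1]}|g|$.
\item[(F3)] \emph{Poincar\'e inequality and concentration on the sphere} (Ledoux, 2001). Let $\sigma$ be uniform on the sphere of radius $r$ in $\mathbb R^N$, $N\ge3$. For smooth $F$, $\var F\le r^2(N-1)^{-1}\E\|\nabla F\|^2$. If $F$ is $l$-Lipschitz, then for absolute constants $K,c>0$ and all $x>0$,
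\[
\E e^{x(F-\E F)}\le e^{Kx^2l^2r^2/N},\qquad P(F-\E F>x)\le e^{-cNx^2/(lr)^2}.
\]
\end{enumerate}

\section{Proofs of Lemmas \ref{lem:spread} and \ref{lem:moment}}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We bound a gradient by restricting to lines, as in Filmus et al.\ (2016). By \eqref{eq:T} and \eqref{eq:D}, $\E(T\mid\Z)=\sum_{|\Xi|\le q}t_\Xi\chi_\Xi(\Z-\zeta)$ for some coefficients $t_\Xi$. For $|\Xi|\ge2$, independence gives $\beta_0a_\Xi=t_\Xi\prod_{j\in\Xi}\var Z_j$, so $|\beta_0a_\Xi|\le|t_\Xi|$.

This polynomial is bounded by $\tau$ on the support of $\Z$, which is a product set. It is affine in each coordinate, so the bound extends to the product of the convex hulls $[z_j^-,z_j^+]$ of the supports. Since $v\le\var Z_j\le(z_j^+-\zeta_j)(\zeta_j-z_j^-)$ and both factors are at most $2$, each hull contains $[\zeta_j-v/2,\zeta_j+v/2]$. Therefore
\[
g(x)=\sum_{|\Xi|\le q}t_\Xi(v/2)^{|\Xi|}\chi_\Xi(x)
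\]
is bounded by $\tau$ on $[-1,1]^p$.

For $x,y\in\{-1,1\}^p$, apply (F2) to $t\mapsto g\{(x+ty)/2\}$ and maximize over $y$. With $g_j(x)=(\partial_jg)(x/2)$, this gives $\sum_j|g_j(x)|\le2q\tau$. Averaging over $x$ and using (F1), $\sum_j\|g_j\|_2\le2q\tau3^q$. The coefficients of $g_j$ are $2t_\Xi(v/4)^{|\Xi|}$ for $\Xi\ni j$. Hence the numbers $\iota_j=|\beta_0|(\sum_{\Xi\ni j}a_\Xi^2)^{1/2}$ satisfy $\sum_j\iota_j\le\Lambda$.

Let $S$ index the $\min(k,p)$ largest $\iota_j$. Then $\iota_j\le\Lambda/k$ for $j\notin S$, and $\beta_0^2\|a-a_S\|^2\le\sum_{j\notin S}\iota_j^2\le\Lambda^2/k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Averaging $H_u$ over $\Z'$ gives $u\tp\Int(\Z-\zeta)$. This function has $L_2$ norm at most one and is orthogonal to affine functions of $\Z$. The first two claims follow. The $W_j$ are independent and symmetric, with $|W_j|\le2$ and $\E W_j^2\ge v$, which gives the third. Conditionally on $|W_1|,\dots,|W_p|$, the variable $H_u$ is a polynomial of degree at most $q$ in independent signs, with $L_2$ norm at most $2^q$. So (F1) bounds $\|H_u\|_l$. Finally, $\E(H_u^2D^2)\le\|H_u\|_4^2\|D\|_4^2\le12^q$.
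\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Put $\gamma=\hat u\tp a$, and note that $n_0\ge n/12$. Constants in this section depend only on $(q,v,\tau,M,\alpha)$.

\begin{lemma}\label{lem:mom}
The $B$-block median of a variable with variance at most $12^q$ is within $\lambda(B)$ of its mean with probability at least $1-e^{-B/8}$.
\end{lemma}
\begin{proof}
Each block has at least $n_0/(2B)$ elements. By Chebyshev's inequality, its average errs by more than $\lambda(B)$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-B/8}$.
\end{proof}

\begin{lemma}\label{lem:final}
Given the first two folds, with probability at least $1-2\alpha$ we have $|\hat\beta-\beta_0|\le2|\beta_0|$ and, if $\gamma>0$, also $|\hat\beta-\beta_0|\le4h/(\sqrt{n_0}\gamma)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:moment} and Chebyshev's inequality, each of the bounds $|\bar T-\beta_0\bar D|\le h/\sqrt{n_0}$ and $|\bar D-\gamma|\le h/(2\sqrt{n_0})$ fails with probability at most $\alpha$. When both hold, $\beta_0\in\mathcal A$. Thus $|\hat\beta|\le|\beta_0|$ and $|\hat\beta-\beta_0||\bar D|\le2h/\sqrt{n_0}$. If $\gamma\ge h/\sqrt{n_0}$, then $\bar D\ge\gamma/2$ and the second claim follows. Otherwise its right side exceeds $4$ and it is trivial.
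\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\beta_0\ne0$, let $k=\lceil K_1(\beta_0r)^{-2}\rceil$ with $K_1=2+2\Lambda^2$. Then $2\le k\le2K_1(\beta_0r)^{-2}$. Lemma~\ref{lem:spread} gives a nonrandom set $S$ with $2\le|S|\le k$ and $\|a_S\|^2\ge r^2/2$. At most $k^q$ interactions lie inside $S$. Let $\epsilon\in(0,1)$ be a small constant, chosen below.

(i) Put $K_2=(2K_1/\epsilon)^{1/2}$. If $|\beta_0|<K_2\rho_n$, Lemma~\ref{lem:final} bounds the error by $2K_2\rho_n$. Otherwise $k\le\epsilon\kappa$, and so
\begin{equation}\label{eq:margin}
\min(\mu,\mu^2k^{-q/2})\ge(kL/\epsilon)^{1/2}.
\end{equation}
In particular $kL\le\epsilon\mu^2\le\epsilon n$, so $B_S\le n_0$ for small $\epsilon$.

On the first fold, $\hat a_S\tp a$ has mean $\|a_S\|^2$ and variance at most $12^q\|a_S\|^2/n_0$. Since $\mu^2\ge1/\epsilon$, for small $\epsilon$ it is at least $\|a_S\|^2/2$ with probability at least $1-\alpha$. Also $\E\|\hat a_S\|^2\le\|a_S\|^2+(12k)^q/n_0$. By Markov's inequality, with probability at least $1-2\alpha$,
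\[
u_S\tp a\ge\frac{\sqrt\alpha\,\|a_S\|^2}{2\{\|a_S\|^2+(12k)^q/n_0\}^{1/2}}\ge\frac{c_1}{\sqrt n}\min(\mu,\mu^2k^{-q/2}),
\]
where $c_1$ does not depend on $\epsilon$.

Now condition on the first fold, which fixes all the vectors $u_{S'}$. By Lemma~\ref{lem:mom}, $|\hat\gamma_{S'}-u_{S'}\tp a|\le\lambda(B_{S'})$ for all candidate sets $S'$, except with probability at most $\sum_{j\ge2}\binom pjp^{-2j}\le1/p$. On this event the selected set $\hat S$ satisfies
\[
\gamma\ge\hat\gamma_{\hat S}-\lambda(B_{\hat S})\ge\hat\gamma_S-\lambda(B_S)\ge u_S\tp a-2\lambda(B_S).
\]
Here $\lambda(B_S)$ is at most $(kL/n)^{1/2}$ times a constant depending on $q$. By \eqref{eq:margin}, a small enough $\epsilon$ gives
\begin{equation}\label{eq:gamma1}
\sqrt n\,\gamma\ge(c_1/2)\min(\mu,\mu^2k^{-q/2}).
\end{equation}
Lemma~\ref{lem:final} then bounds the error by a constant times $\mu^{-1}+k^{q/2}\mu^{-2}$, which is the second claim. Since $k\le\kappa$, both terms are at most $(\kappa L)^{-1/2}\le\rho_n$. This proves the first claim.

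(ii) Put $K_2=(2K_1)^{1/2}\epsilon^{-1/(2q)}$. As before we may assume $|\beta_0|\ge K_2\rho_n^\dagger$, and then $k^qL\le\epsilon\mu^2$. For small $\epsilon$ we have $B\le n_0$ and $9k^q\lambda^2\le r^2/4$, where $\lambda=\lambda(B)$. The entries of $a$ larger than $3\lambda$ in absolute value therefore have sum of squares at least $r^2/4$.

By Lemma~\ref{lem:mom}, all $m$ estimates are within $\lambda$ of their targets, except with probability at most $mp^{-q-1}\le1/p$. Let $\check a$ be the thresholded vector. Every entry with $|a_\Xi|>3\lambda$ is retained and has $|\check a_\Xi|\ge2|a_\Xi|/3$, so $\|\check a\|\ge r/3$. Every retained entry has $\check a_\Xi a_\Xi\ge\check a_\Xi^2-\lambda|\check a_\Xi|\ge\check a_\Xi^2/2$. Hence
\begin{equation}\label{eq:gamma2}
\gamma\ge\|\check a\|/2\ge r/6.
\end{equation}
Lemma~\ref{lem:final} bounds the error by a constant times $\mu^{-1}$. Since $\mu^2\ge L\ge1$, we have $\mu^{-1}\le\rho_n^\dagger$.
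\end{proof}

\section{Proof of Theorem \ref{thm:normal}}

The vector $\hat u$ does not depend on $\alpha$. So \eqref{eq:margin}--\eqref{eq:gamma2}, applied for every $\alpha$, show that $\sqrt n\gamma\to\infty$ in probability. Condition on the first two folds and put $X=H_{\hat u}(\tilde T-\beta_0D)$. By Lemma~\ref{lem:moment}, uniformly in $\hat u$,
\[
\sqrt n\,\E X\to0,\qquad\|X\|_3\le\|H_{\hat u}\|_{12}(M+1)=O(1),
\]
and $\var X\ge\E\{H_{\hat u}^2\var(\tilde T-\beta_0D\mid\Z)\}$ is bounded away from zero. Now $\bar D(\tilde\beta-\beta_0)$ is the third-fold average of $X$. The Berry--Esseen theorem gives $\sqrt{n_0}\bar D(\tilde\beta-\beta_0)/(\var X)^{1/2}\to N(0,1)$ in distribution.

Since $\bar D=\gamma+O_p(n^{-1/2})$, we have $\tilde\beta-\beta_0=o_p(1)$. The average of $H_{\hat u}^2D^2$ is $O_p(1)$. The average of $X^2$ is $\var X+o_p(1)$, because $X^2$ has a bounded moment of order $3/2$. Thus $\hat s^2/\var X\to1$ in probability, and Slutsky's lemma completes the proof.\qed

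\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}\label{sec:pflower}

We hide a random polynomial of degree $q$ on $k$ of the instruments. Its maximum is only of order $r\sqrt k$, as in the Kahane--Salem--Zygmund inequality (Kahane, 1985), so effects up to order $1/(r\sqrt k)$ fit in the time window. This maximum can still be large, so the law of $D$ must depend on the polynomial nonlinearly. We arrange that the joint law of $(D,T)$ nevertheless never changes. In this section and the next, $K$ denotes constants depending only on $(q,\tau)$.

\subsection*{The family of laws}

Under $P_0$, let $\Z$, $D$ and $T$ be independent, with $\Z$ uniform on $\{-1,1\}^p$, $T$ uniform on $\{-\tau,\tau\}$, and $D$ of density $w(d)\propto(1+d^2)^{-5}$. The substitution $d\mapsto1/d$ shows that $\E_0D^8=1$. Inner products and norms of functions below refer to $L_2(P_0)$.

Put $R(d,y)=w(d-y)/w(d)$. From $1+d^2\le2(1+y^2)\{1+(d-y)^2\}$ and $|w'/w|\le5$ we get
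\begin{equation}\label{eq:R}
0<R(d,y)\le32(1+y^2)^5,\qquad|\partial_yR(d,y)|\le160(1+y^2)^5.
\end{equation}
By (F1) there is $K_0=K_0(q)$ with $32\,\E(1+g^2)^5\le K_0$ for every $g$ of degree at most $q$ with $\|g\|_2\le1$. Set $r_0=1/(4K_0)$.

Let $r\le r_0$, $|\beta|\le1$, $2q\le k\le p$ and $N=\binom kq\ge(k/q)^q$. Let $J=\{j_1<\dots<j_k\}$ be a uniform random subset of $[p]$. Independently, let $\sigma$ be uniform on the sphere of radius $r$ in $\mathbb R^N$, with coordinates indexed by the $q$-subsets of $[k]$. For $\omega=(J,\sigma)$ define
\begin{align*}
f_\omega(z)&=\sum_\Xi\sigma_\Xi\prod_{i\in\Xi}z_{j_i},\qquad\Psi(y;d,t)=r_0R(d,y/r_0)+\beta yt/\tau^2,\\
\ell_\omega(z,d,t)&=\Psi(f_\omega(z);d,t)-\E_{\Z}\Psi(f_\omega(\Z);d,t).
\end{align*}
Suppose that
\begin{equation}\label{eq:valid}
|\beta|\max_z|f_\omega(z)|\le\tau/4.
\end{equation}
Then $\ell_\omega\ge-r_0K_0-1/4=-1/2$, and $dP_\omega=(1+\ell_\omega)\,dP_0$ is a probability law. For fixed $y$, the $P_0$-means of $\Psi$, $D\Psi$ and $T\Psi$ are $r_0$, $y$ and $\beta y$. Also $\E_{\Z}f_\omega=0$ and $\E_{\Z}\ell_\omega=0$. Hence under $P_\omega$ the laws of $\Z$ and of $(D,T)$ are the same as under $P_0$, and
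\[
\E(D\mid\Z)=f_\omega(\Z),\qquad\E(T\mid\Z)=\beta f_\omega(\Z).
\]
So $P_\omega\in\mathcal P$, with $\beta_0=\beta$, $\|a\|=r$ and all $\phi_j=0$.

For $U\subset[p]$, let $\Pi_U$ average over the $z_j$ with $j\notin U$. If $U=J\cap J'$, then
\begin{equation}\label{eq:overlap}
\ip{\ell_\omega}{\ell_{\omega'}}=\ip{\Pi_U\ell_\omega}{\ell_{\omega'}}=\ip{\Pi_U\ell_\omega}{\Pi_U\ell_{\omega'}}.
\end{equation}
For an integer $s\ge0$, write $V_s=(s^q+s\log k)/k^q$.

\begin{lemma}\label{lem:good}
(i) For fixed $J$, the map $\sigma\mapsto\ell_{J,\sigma}$ is $K$-Lipschitz, $\|\ell_{J,\sigma}\|_2\le Kr$, and $\E_\sigma\ell_{J,\sigma}=0$ pointwise.

(ii) There is a set $\mathcal G$ of values of $\sigma$, of probability at least $1/2$ and possibly depending on $\beta$, on which for all $J$ and all $U\subset J$,
\[
\max_z|f_\omega(z)|\le Kr\sqrt k,\qquad\|\Pi_U\ell_\omega\|_2^2\le Kr^2V_{|U|}.
\]
\end{lemma}

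\begin{proof}
By relabeling we may take $J=[k]$.

(i) Let $\sigma,\sigma'$ lie in the ball of radius $r$, with polynomials $f,f'$. Centering does not increase the norm, so \eqref{eq:R}, the mean value theorem and (F1) give
\[
\|\ell_\sigma-\ell_{\sigma'}\|_2\le\|f-f'\|_4\,\big\|160\{1+(f^2+f'^2)/r_0^2\}^5+\tau^{-1}\big\|_4\le K\|\sigma-\sigma'\|.
\]
Taking $\sigma'=0$ bounds the norm. By rotation invariance, the law of $f_\sigma(z)$ is the same for every $z$. Hence $\E_\sigma\ell_\sigma=0$.

(ii) For fixed $z$, the map $\sigma\mapsto f_\sigma(z)$ has mean zero and is $\sqrt N$-Lipschitz. By (F3) and a union bound over $2^k$ points, the first bound fails with probability at most $1/4$ for large $K$.

For the second, expand $\ell_\sigma=\sum_{\emptyset\ne Q\subset J}\ell_{\sigma,Q}(d,t)\chi_Q(z)$, where $\ell_{\sigma,Q}=\E_{\Z}\{\Psi(f_\sigma;d,t)\chi_Q\}$. Then $\|\Pi_U\ell_\sigma\|_2^2=\sum_{\emptyset\ne Q\subset U}\|\ell_{\sigma,Q}\|_2^2$. Let $s=|U|\ge1$.

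By symmetry, $\E_\sigma\|\ell_{\sigma,Q}\|_2^2$ depends only on $|Q|$. For $l\ge q$, the fraction of $l$-subsets of $J$ that lie in $U$ is at most $(s/k)^q$. By (i), the sets with $|Q|\ge q$ thus contribute at most $Kr^2(s/k)^q$ in expectation.

For the smaller sets, fix $(d,t)$. By (i), $\ell_{\sigma,Q}$ has mean zero over $\sigma$. Its derivative in $\sigma_\Xi$ is $\E_{\Z}\{\partial_y\Psi(f_\sigma;d,t)\chi_Q\chi_\Xi\}$, and the functions $\chi_Q\chi_\Xi$ are orthonormal as $\Xi$ varies. Bessel's inequality, \eqref{eq:R} and (F1) give
\[
\|\nabla_\sigma\ell_{\sigma,Q}\|^2\le\E_{\Z}\{\partial_y\Psi(f_\sigma;d,t)^2\}\le K.
\]
So the Poincar\'e inequality yields $\E_\sigma\|\ell_{\sigma,Q}\|_2^2\le Kr^2/N$. There are at most $s^{q-1}$ nonempty $Q\subset U$ with $|Q|<q$. Altogether, $\E_\sigma\|\Pi_U\ell_\sigma\|_2^2\le Kr^2(s/k)^q$.

Finally, $\sigma\mapsto\|\Pi_U\ell_\sigma\|_2$ is $K$-Lipschitz. By (F3), for a larger $K$ it exceeds its mean by more than $Kr(s\log k/N)^{1/2}$ with probability at most $k^{-3s}$. The sum of these probabilities over all $U$ is at most $\sum_{s\ge1}k^{-2s}\le1/4$.
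\end{proof}

Let $\pi_\beta$ be the law of $\omega$ conditioned on $\sigma\in\mathcal G$. Under $\pi_\beta$, the set $J$ is still uniform. For independent $J,J'$ and $s=|J\cap J'|$ we have $\E\binom sj\le(k^2/p)^j/j!$. Consequently, for $x\ge0$ and $j\ge1$,
\begin{equation}\label{eq:hyper}
\E(1+x)^s\le e^{xk^2/p},\qquad P(s\ge j)\le\frac{(k^2/p)^j}{j!}\le\Big(\frac{ek^2}{pj}\Big)^j.
\end{equation}

\subsection*{The second moment}

\begin{lemma}\label{lem:second}
There are $A,K_*\ge1$ and $p_0$, depending only on $(q,\tau)$, such that the following holds. If $p\ge p_0$, $p^q\ge\mu^4$ and $k=2q+\lceil A\kappa\rceil$, then $k\le p$ and, for independent $\omega,\omega'\sim\pi_\beta$,
\[
\E\exp(n\ip{\ell_\omega}{\ell_{\omega'}})\le K_*.
\]
\end{lemma}

\begin{proof}
We choose $A$ first and then $p_0$; the constants $K,K_3$ below do not depend on $A$. Since $\kappa\le\mu^{4/(q+1)}\le p^{q/(q+1)}$, a large $p_0$ ensures
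\begin{equation}\label{eq:ksmall}
\log(p/k)\ge L/(2q+2).
\end{equation}
For unconditioned $\sigma,\sigma'$, put
\[
\Gamma=\E\{I(\sigma,\sigma'\in\mathcal G)\exp(n\ip{\ell_\omega}{\ell_{\omega'}})\mid J,J'\}.
\]
The quantity to be bounded is at most $4\E\Gamma$. We claim that
\begin{equation}\label{eq:two}
\Gamma\le\exp(K\mu^2V_s)\qquad\text{and}\qquad\Gamma\le\exp(K\mu^4V_s/k^q).
\end{equation}
The first bound follows from \eqref{eq:overlap}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:good}(ii). For the second, fix $\sigma\in\mathcal G$ and drop the restriction on $\sigma'$. By Lemma~\ref{lem:good}, the function $\sigma'\mapsto\ip{\Pi_U\ell_\omega}{\ell_{J',\sigma'}}$ has mean zero and is $KrV_s^{1/2}$-Lipschitz. Now apply (F3) with $x=n$.

\emph{Case 1: $k\le p^{1/4}$.} Since $k\ge A\kappa$, either $\mu^2/k\le L/A$ or $\mu^4/k^{q+1}\le L/A$. Also $V_s\le2s/k$. One of the bounds in \eqref{eq:two} therefore gives $\Gamma\le\exp(2KsL/A)\le p^{s/2}$, provided $A\ge4K$. By \eqref{eq:hyper}, $\E\Gamma\le\exp(k^2p^{-1/2})\le e$.

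\emph{Case 2: $k>p^{1/4}$.} If $\kappa=\mu^2/L$, then $\kappa^{q+1}\le\mu^4/L=\kappa^2L$. This would give $\kappa\le L$ and $k\le2q+1+AL\le p^{1/4}$ for large $p_0$. Hence $\kappa^{q+1}=\mu^4/L$, and
\begin{equation}\label{eq:mu4}
\mu^4\le k^{q+1}L/A.
\end{equation}
We have $s\log k\le s^q+\log^2k$, and $\mu^4k^{-2q}\log^2k\le4k^{-1}\log^3k\le6$. The second bound in \eqref{eq:two} thus gives
\[
\Gamma\le K_3\exp(K_3\mu^4s^q/k^{2q}).
\]
For $0\le j\le k$ put $x_j=jp/k^2$, so that $x_k=p/k$. If $x_j\le e^3$, then $\mu^4j^q/k^{2q}=\mu^4x_j^q/p^q\le e^{3q}$. If $x_j>e^3$, then $j/k=x_j/x_k\le\log x_j/\log x_k$, because $x/\log x$ is increasing for $x\ge e$. By \eqref{eq:ksmall} and \eqref{eq:mu4},
\[
\frac{K_3\mu^4j^{q-1}}{k^{2q}}\le\frac{K_3L}{A}\cdot\frac jk\le\frac{(2q+2)K_3}{A}\log x_j\le\log x_j-2,
\]
provided $A\ge3(2q+2)K_3$. By \eqref{eq:hyper}, $P(s=j)\le(e/x_j)^j$, so this value of $j$ contributes at most $K_3e^{-j}$ to $\E\Gamma$. Summing over $j$ gives $\E\Gamma\le K_3\{\exp(K_3e^{3q})+1\}$.
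\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Censored data can be simulated from uncensored data using the known mechanism. It therefore suffices to treat randomized estimators based on $(\Z_i,D_i,T_i)_{i\le n}$.

Take $k$ as in Lemma~\ref{lem:second}. Then $r\sqrt k\le(2q+1)^{1/2}+A^{1/2}/\rho_n$. By Lemma~\ref{lem:good}(ii), for small $c$ every $\beta\in[b,2b]$ satisfies $|\beta|\le1$ and satisfies \eqref{eq:valid} for $\pi_\beta$-almost every $\omega$. Let $\bar P_\beta=\int P_\omega^n\,d\pi_\beta(\omega)$. Since $1+\ip{\ell_\omega}{\ell_{\omega'}}\ge0$,
\[
\E_0\{(d\bar P_\beta/dP_0^n)^2\}=\E(1+\ip{\ell_\omega}{\ell_{\omega'}})^n\le K_*.
\]
Let $i_0=\lceil4K_*\rceil$ and $\beta_i=b+ib/i_0$ for $1\le i\le i_0$. The events $E_i=\{|\check\beta-\beta_i|\le b/(3i_0)\}$ are disjoint, so $P_0^n(E_i)\le1/i_0$ for some $i$. By the Cauchy--Schwarz inequality, $\bar P_{\beta_i}(E_i)\le(K_*/i_0)^{1/2}\le1/2$. Some law in this mixture then has $P_\omega^n(E_i)\le1/2$. Decreasing $c$ so that $c\le1/(3i_0)$ completes the proof.
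\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm:upper}(i) with $\alpha=1/32$, together with $|\hat\beta-\beta_0|\le2$, bounds $R_n$ by a constant times $\min(1,\rho_n)$ for every $p\ge8$. Theorem~\ref{thm:lower} with $b=c\min(1,\rho_n)$ gives the reverse bound in the stated range. The condition in (i) restates $r^2\kappa\to\infty$.

For (ii), note that $\log m\asymp L$. With $r$ fixed, $L=o(n)$ implies $\rho_n\to0$. If $L/n$ is bounded below along a subsequence, then along it $p^q\ge\mu^4$ eventually and $\rho_n$ is bounded below, so (i) applies.
\end{proof}

\begin{remark}\label{rem:oracle}
Take $q=2$, $r=r_0$, $p=n$, $k=\lceil n^{3/5}\rceil$, $\sigma\in\mathcal G$ and no censoring. Let $\beta$ be a small multiple of $n^{-3/10}$, so that \eqref{eq:valid} holds. Then $\beta/\rho_n\to\infty$, and $\ell_\omega\ge-1/2$ gives $\var(T-\beta D\mid\Z)\ge\tau^2/2$. So Theorem~\ref{thm:normal} applies to subset search. On the other hand, $|a_\Xi|=|\ip{\ell_\omega}{D\chi_\Xi}|\le\|\Pi_\Xi\ell_\omega\|_2$, so $n\max_\Xi a_\Xi^2=O(n^{-1/5}\log n)$. Under the eigenvalue condition of Bu et al.\ (2026), any $m'$ of the interactions have concentration parameter $o(m')$. This violates their Condition 1(ii).
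\end{remark}

\section{Proof of Theorem \ref{thm:sq}}

We apply the average correlation argument of Feldman et al.\ (2017) to the laws of Section~\ref{sec:pflower}. Appending $C$ and $\Z'$ to an observation does not change the likelihood ratio $1+\ell_\omega$.

Let $j_0=10(q+2\xi+2)$ and $k=2q+\lceil A(\mu^2\log\mu)^{1/q}\rceil$, with a new constant $A\ge e$. Then $k^q\ge A^2\mu^2\log\mu$ and $\log k\le K\log A\log\mu$. By \eqref{eq:overlap} and Lemma~\ref{lem:good}, we can choose $A=A(q,\tau,\xi)$ so that for $\sigma,\sigma'\in\mathcal G$,
\[
|\ip{\ell_\omega}{\ell_{\omega'}}|\le1/(4n)\quad\text{if }s\le j_0,\qquad|\ip{\ell_\omega}{\ell_{\omega'}}|\le Kr^2\quad\text{always}.
\]
Since $\mu^{4/q}\le p^{4/5}$, we have $k^2\le p^{9/10}$ for large $p_1$. So \eqref{eq:hyper} gives $P(s\ge j_0)\le p^{-q-2\xi-2}$. Let $b$ be the lower bound in the theorem. For small $c$, both $\beta=b$ and $\beta=-b$ satisfy \eqref{eq:valid} on the corresponding sets $\mathcal G$.

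Fix one of these values and a query $g$. Call $\E_0g$ the null answer, or $0$ if $\var_0g=\infty$. Since $1+\ell_\omega\ge1/2$, we have $\var_\omega g\ge\var_0g/2$. The null answer is thus admissible if $\var_0g$ is infinite, and it is exact if $\var_0g=0$. Otherwise normalize $g$ so that $\E_0g=0$ and $\E_0g^2=1$. The null answer is then admissible for $P_\omega$ whenever $|\ip g{\ell_\omega}|\le(2n)^{-1/2}$.

Let $E=\{\omega:\ip g{\ell_\omega}>(2n)^{-1/2}\}$ and $x=\pi_\beta(E)$. By the Cauchy--Schwarz inequality,
\[
\frac{x^2}{2n}\le\Big\|\int_E\ell_\omega\,d\pi_\beta\Big\|_2^2\le\frac{x^2}{4n}+Kr^2p^{-q-2\xi-2}.
\]
As $\mu^2\le p^q$, this gives $x\le Kp^{-\xi-1}$. The same bound holds for $-g$.

Run the algorithm on null answers. Given its random seed, this fixes at most $p^\xi$ queries and an output, none of which depends on $(\beta,\omega)$. For at least one $\beta\in\{-b,b\}$, this output is at distance at least $b$ from $\beta$ with probability at least $1/2$. Under $\pi_\beta$, all the null answers are admissible with probability at least $1-K/p\ge5/6$, for large $p_1$. Answer each query by its null answer when that is admissible, and by its true mean otherwise. The error is then at least $b$ with probability at least $1/3$ on average over $\omega$, and hence for some $\omega$.\qed

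\section{Proof of Theorem \ref{thm:needed}}

As before, it suffices to consider uncensored data. Let $N=\binom p2$ and $c_\tau=\min(1,\tau)/4$. For $u\in\{-1,1\}^p$ put
\[
f_u(z)=rN^{-1/2}\{p-(u\tp z)^2\}=-2rN^{-1/2}\sum_{i<j}u_iu_jz_iz_j,\qquad g_u=\max(f_u,-c_\tau).
\]
With $\Z$ uniform on the cube, $\|f_u\|_2=2r$ and $-2r(u\tp z)^2/p\le f_u(z)\le2r$. By Hoeffding's inequality, $P(f_u<-c_\tau)\le2e^{-c_\tau/(4r)}=O(n^{-10})$. For large $n$ we have $|f_u|\le2n$ and $|g_u|\le c_\tau$, and so $\|f_u-g_u\|_2=O(n^{-4})$.

(i) Now let $P_0$ make $\Z$, $D\in\{-1/2,1/2\}$ and $T\in\{-\tau,\tau\}$ independent and uniform. For $\beta\in\{0,1\}$, let $P_{u,\beta}$ have density $1+g_u(z)(4d+\beta t/\tau^2)\ge1/4$ with respect to $P_0$. Under this law $\Z$ is uniform, $\E(D\mid\Z)=g_u$, $\E(T\mid\Z)=\beta g_u$ and $\|a\|\ge2r-O(n^{-4})\ge r$. It therefore belongs to the enlarged class.

For independent uniform $u,u'$,
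\[
\ip{f_u}{f_{u'}}=4r^2\frac{(u\tp u')^2-p}{p(p-1)}\le4r^2\frac{(u\tp u')^2}{p^2}.
\]
Since $p=n$, the likelihood ratio of the uniform mixture of the $P_{u,\beta}^n$ with respect to $P_0^n$ has second moment
\[
\E\{1+(4+\beta^2/\tau^2)\ip{g_u}{g_{u'}}\}^n\le e^{o(1)}\E e^{Kr^2(u\tp u')^2/p}\le e^{o(1)}(1-2Kr^2)^{-1/2}\to1.
\]
The last inequality holds because $u\tp u'/\sqrt p$ is sub-Gaussian with variance proxy one. Both mixtures are thus within $o(1)$ of $P_0^n$ in total variation, which proves the claim.

(ii) Modify $P_{u,\beta}$ by setting $D=f_u(\Z)$ and $T=\beta f_u(\Z)$ on the event $f_u(\Z)<-c_\tau$. Then $\E(D\mid\Z)=f_u$ and $\E(T\mid\Z)=\beta f_u$ exactly. Moreover $T\le\tau$, $\|a\|=2r$ and $\E D^8\le2^{-8}+O(n^{-2})\le1$ for large $n$. The modified law belongs to the enlarged class, and the modification changes the law of the sample by $O(n^{-9})$ in total variation. The claim follows from the calculation in (i).\qed

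\end{document}
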